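# Repeated Component Tests Can Shrink Mixed-Integer Reliability Models Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Sullivan formulated the design of a coherent system with independent components as a mixed integer linear program (MILP) that routes probability through a binary decision diagram (BDD). No path of a BDD tests a component twice. We study the same MILP on acyclic diagrams without this restriction. For infinitely many $n$, we construct a coherent system of $n$ components whose MILP has $O(n)$ variables and constraints and is exact for all component reliabilities and all designs. Its diagram tests each component at most twice on any path. Every BDD for this system has size $2^{\Omega(n)}$, as does every deterministic decomposable negation normal form for its survival or its failure. This gap is the largest possible, up to the constant in the exponent. We also construct a coherent system whose failure is a disjoint union of three events with linear-size BDDs, but for which every acyclic diagram giving an exact MILP has $2^{\Omega(n)}$ vertices.

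## 1 Introduction

Choosing which redundant components to install is a discrete optimization problem with a nonlinear objective. Sullivan [20] showed that, for a coherent system with independent components, a BDD for the structure function makes the objective linear. The resulting MILP has two continuous variables and three constraints per vertex. He observed that the BDD need not have polynomial size, and he proposed studying how it should be generated.

Related models use probability chains [18], BDDs [10], or sentential decision diagrams [13], while [7] linearizes the product terms of the reliability function. BDDs, sentential decision diagrams and sums of disjoint products of literals are all special cases of the *deterministic decomposable negation normal form* (d-DNNF) [6]. All of these multiply two probabilities only when the events involve disjoint sets of components.

We show that Sullivan's model can be exponentially smaller than every such representation. We keep its constraints and change only the graph, allowing a path to test a component twice. The model then treats the two tests as independent, which is normally an error. In our system the error cancels identically, and the model has size $O(n)$, whereas every d-DNNF has size $2^{\Omega(n)}$ (Theorem 1). A coherent system needs at least $n$ vertices and has a BDD with fewer than $2^n$, so both orders are best possible. We then show that repeated tests do not give a small model for every system whose reliability is easy to compute (Theorem 2).

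Exponential separations of a related kind are known. Beame et al. [2] give monotone functions whose probabilities are easy to compute by inclusion–exclusion but whose BDDs are large. The spanning tree polynomial needs large monotone circuits [4, 12] but becomes easy with subtraction or division [8]. A recent preprint [17] proves d-DNNF lower bounds for database queries and two-terminal connectivity. These results do not supply small instances of Sullivan's model, which only splits a unit of flow and is free to treat any working component as failed. To our knowledge, no superpolynomial saving was known for that model, even over BDDs.

Several of our ingredients have precedents.

- Replacing a component by independent copies without changing the reliability is the principle behind McDiarmid's clutter percolation theorem [15].
- Families of functions that are hard together, but easy once one is omitted, appear in [2, 16].
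- Discrepancy and rectangle bounds for decomposable circuits appear in [3, 4, 19], and their connection with nonnegative sums of subcubes in [9].
- Our tournament is modeled on the sink function [5] and on the Bell inequality of [1].
- We obtain monotonicity from a variant of slice functions [21].

The new ingredient is the function of Section 3.1. It tolerates independent copies and is easy to evaluate once two control bits are known, yet it is not a nonnegative sum of easily tested events.

### 1.1 Problem Definition

Let $C$ be a set of $n$ components, and let $x\in X\subseteq\{0,1\}^C$ indicate those installed. The Bernoulli variable $A_c$, with mean $p_c$, indicates whether component $c$ works. Given a structure function $\phi:\{0,1\}^C\to\{0,1\}$, the objective is
$$R(x)=P[\phi(A\cdot x)=1],$$
where $\cdot$ is the element-wise product. We retain the first two assumptions of [20].

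**Assumption 1.** The variables $A_c$ are independent.

**Assumption 2.** The system is *coherent*: $\phi$ is nondecreasing and depends on every component.

For $\pi\in[0,1]^C$, let $r_\phi(\pi)$ be the probability that $\phi=1$ when its arguments are independent with means $\pi$. Then $R(x)=r_\phi(p\cdot x)$.

### 1.2 Diagram Notation and Properties

A *diagram* is a directed acyclic graph with internal vertices $V$, a root $v^*$, and terminals $s$ and $f$. Each $u\in V$ tests a component $c(u)$ and has a high edge to $h(u)$ and a low edge to $\ell(u)$. A *BDD* is a diagram in which no directed path tests a component twice; this is Property 2 of [20]. Different paths of a BDD may use different orders.

Put $b_u=1$ if $u=v^*$ and $b_u=0$ otherwise. Sullivan's model is

$$\max_{x\in X,\ y,z\ge0}\ \sum_{v:h(v)=s}y_v+\sum_{v:\ell(v)=s}z_v, \tag{1a}$$
$$\text{s.t.}\quad \sum_{v:h(v)=u}y_v+\sum_{v:\ell(v)=u}z_v+b_u=y_u+z_u,\quad\forall u\in V, \tag{1b}$$
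$$y_u\le p_{c(u)}(y_u+z_u),\quad\forall u\in V, \tag{1c}$$
$$y_u\le p_{c(u)}x_{c(u)},\quad\forall u\in V. \tag{1d}$$

A diagram is *exact* for $\phi$ if, for every $p\in[0,1]^C$ and every fixed $x\in\{0,1\}^C$, the optimal value of (1) is $R(x)$. It then gives a valid MILP for every linearly constrained $X$.

We compare diagrams with *decomposable circuits*. Such a circuit has inputs $\pi_c$, $1-\pi_c$ and nonnegative constants, together with sum and product gates of fan-in two. The *scope* of a gate is the set of components occurring below it. The two children of each product gate must have disjoint scopes. A BDD or d-DNNF of size $S$ for $\phi$ gives a decomposable circuit of size $O(S)$ for $r_\phi$, since disjoint unions become sums and conjunctions become products.

## 2 Model Development

For any diagram, define polynomials $\alpha_s=1$, $\alpha_f=0$ and
$$\alpha_u(\pi)=\pi_{c(u)}\alpha_{h(u)}(\pi)+(1-\pi_{c(u)})\alpha_{\ell(u)}(\pi). \tag{2}$$
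Call the diagram *faithful* to $\phi$ if $\alpha_{v^*}=r_\phi$ and $\alpha_{h(u)}\ge\alpha_{\ell(u)}$ on $[0,1]^C$ for every $u$. The following is Theorem 1 of [20], stated so that it does not rely on Property 2.

**Lemma 1.** A faithful diagram is exact.

*Proof.* Put $\pi=p\cdot x$. Multiplying (1b) by $\alpha_u(\pi)$, summing, and using (2) shows that the objective equals
$$\alpha_{v^*}(\pi)+\sum_{u\in V}\big[y_u-\pi_{c(u)}(y_u+z_u)\big]\big[\alpha_{h(u)}(\pi)-\alpha_{\ell(u)}(\pi)\big].$$
Since $x$ is binary, (1c) and (1d) make each first factor nonpositive. Each second factor is nonnegative, so the objective is at most $R(x)$.

Equality holds for the flow that sends the fraction $\pi_{c(u)}$ along each high edge. This flow satisfies (1d), because at most one unit passes through any vertex of an acyclic graph. □

In a faithful diagram, vertices with $\alpha_u\equiv0$ or $\alpha_u\equiv1$ can be replaced by terminals. Afterward no low edge enters $s$ and no high edge enters $f$, as in [20]. We next give a way to build faithful diagrams with repeated tests.

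**Lemma 2.** Partition $C$ into $C_1$ and $C_2$, and write $a=(a^1,a^2)$. Let $g_1,g_2$ be nondecreasing Boolean functions of $a^1$. Let $G_{ij}$, $i,j\in\{0,1\}$, be nondecreasing Boolean functions of $a^2$ such that
$$G_{00}\le G_{10}\le G_{11},\qquad G_{00}\le G_{01}\le G_{11},\qquad G_{00}+G_{11}=G_{10}+G_{01}. \tag{3}$$
Suppose each of these six functions has a BDD with at most $S$ vertices. Then
$$\phi(a)=G_{g_1(a^1),\,g_2(a^1)}(a^2)$$
has a faithful diagram with at most $7S$ vertices, in which no path tests a component more than twice.

*Proof.* Run the BDD for $g_1$. For each outcome $i$, run a copy of the BDD for $g_2$. For each pair of outcomes $(i,j)$, run the BDD for $G_{ij}$. Delete unreachable vertices.

Temporarily regard the second stage as testing new components, with state $\tilde a^1$. The diagram is then a BDD for the nondecreasing function
$$G_{g_1(a^1),\,g_2(\tilde a^1)}=G_{00}+g_1(a^1)(G_{10}-G_{00})+g_2(\tilde a^1)(G_{01}-G_{00}). \tag{4}$$
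Fix a path to a vertex $u$. The functions computed at $h(u)$ and $\ell(u)$ are restrictions of (4) that differ only in the value of the variable tested at $u$, so the first dominates the second. Taking expectations, with $\tilde a^1$ an independent copy of $a^1$, gives $\alpha_{h(u)}\ge\alpha_{\ell(u)}$.

No term on the right of (4) involves both $a^1$ and $\tilde a^1$. Its expectation is therefore unchanged when $\tilde a^1$ is replaced by $a^1$, and so $\alpha_{v^*}=r_\phi$. □

**Example 1 (Bridge System).** Let $g_1=g_2=a_3$ and $G_{ij}=a_1a_4\vee a_2a_5\vee i\,a_1a_5\vee j\,a_2a_4$. Condition (3) holds. We recover the classical fact that the middle link of a bridge can be replaced by two independent, oppositely directed arcs.

## 3 A System with an Exponentially Smaller Model

We first define a function $F$ of a constant number of bits. We then encode these bits in components so that certain sets of bits are hard to evaluate together.

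### 3.1 The Outer Function

A *tournament* has three teams of four players. Player $(i,j)$ belongs to team $i\in\{1,2,3\}$ and has index $j\in\{0,1,2,3\}$. Any two players on different teams play one game, whose result is one bit. Each team also has a two-bit *pointer* $t_i\in\{0,1,2,3\}$, and $(i,t_i)$ is its captain.

The *outcome* is $i$ if the captain of team $i$ wins all eight of its games, and $0$ if no captain does. This is well defined because the captains play one another.

For distinct teams $i,i'$, the following *$\{i,i'\}$-test* decides whether the outcome is $i$, $i'$, or neither:

1. Read $t_i$ and $t_{i'}$ together.
2. Read the game between the two captains.
3. Read the remaining games of its winner.

Take two tournaments, with outcomes $\sigma$ and $\tau$, and two *control bits* $\beta_1,\beta_2$. With brackets denoting indicators, define
$$F=[\sigma=1][\tau=1]+\beta_1[\sigma=0][\tau=1]+\beta_2\big([\sigma=2][\tau=1]+[\sigma=1][\tau=0]\big). \tag{5}$$
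The four events are disjoint, so $F$ is Boolean. Its restrictions $F_{ij}$ to $(\beta_1,\beta_2)=(i,j)$ satisfy (3).

Each restriction can be evaluated with one test on each tournament. Table 1 gives the first test. The second is the $\{1,2\}$-test if $[\tau=1]$ is then needed, and the $\{2,3\}$-test if $[\tau\in\{0,1\}]$ is needed.

Table 1: Evaluating the restrictions of $F$.

| Restriction | Value | Test on the first tournament |
|---|---|---|
| $F_{00}$ | $[\sigma=1][\tau=1]$ | $\{1,2\}$ |
| $F_{10}$ | $[\sigma\in\{0,1\}][\tau=1]$ | $\{2,3\}$ |
| $F_{01}$ | $[\sigma=1][\tau\in\{0,1\}]+[\sigma=2][\tau=1]$ | $\{1,2\}$ |
| $F_{11}$ | $[\sigma=1][\tau\in\{0,1\}]+[\sigma\in\{0,2\}][\tau=1]$ | $\{1,3\}$ |

Let $L$ be the number of bits of $F$. The following sets of bits are called *conflicts*:

- the pair $\{\beta_1,\beta_2\}$;
- any two games of the same tournament that have no common player;
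- any triple containing one bit from each of the three pointers of the same tournament.

Let $k$ be the number of conflicts. Both $L$ and $k$ are absolute constants, and every bit lies in some conflict. A *subcube* is obtained by fixing some of the bits. It is *admissible* if the set of fixed bits contains no conflict.

**Lemma 3.** The function $F$ is not a nonnegative linear combination of indicators of admissible subcubes.

*Proof.* We use seven states of a single tournament. In all of them $t_2=t_3=0$, and $(2,j)$ beats $(3,j')$ exactly when $j+j'$ is even.

- In $w_j$, $j\in\{1,2,3\}$, we have $t_1=0$. Player $(1,j)$ wins all its games, and its teammates lose all theirs.
- State $w'_j$, $j\in\{1,2,3\}$, is $w_j$ with $t_1$ changed to $j$.
- In $w'_0$, we have $t_1=0$, and every player of team 1 wins all its games.

The outcome is $0$ on $U_0=\{w_1,w_2,w_3\}$ and $1$ on $U_1=\{w'_0,w'_1,w'_2,w'_3\}$. We claim that
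$$|Q\cap U_0|\le|Q\cap U_1| \tag{6}$$
for every admissible subcube $Q$ of one tournament on which the outcome is always $0$ or $1$.

If $Q$ fixes no bit of $t_1$, then $w_j\in Q$ implies $w'_j\in Q$, and (6) follows. Otherwise, admissibility leaves $t_i$ entirely free for some $i\in\{2,3\}$. Suppose that $w_j\in Q$.

Every player of team $i$ has a loss fixed by $Q$, since otherwise $Q$ would contain a state with outcome $i$. Choose one such game for each of the four players. These games pairwise share a player, so they have a common opponent $v$. Any other fixed game shares a player with all four, so it also involves $v$.

The only player that beats all of team $i$ in $w_j$ is $(1,j)$, so $v=(1,j)$. Thus $Q$ fixes at least one game, and all the games it fixes are wins of $(1,j)$. It therefore contains $w'_0$ and no other member of $U_0$. This proves (6).

Now list the control bits first, and define
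$$Z_1=\{(1,0)\}\times U_0\times U_1,\quad Z_2=\{(0,1)\}\times U_1\times U_0,\quad Z_3=\{(1,1)\}\times U_1\times U_1.$$
We have $F=1$ on all three sets. Let $Q$ be an admissible subcube on which $F=1$. We show that
$$|Q\cap Z_1|+|Q\cap Z_2|\le|Q\cap Z_3|. \tag{7}$$

Suppose $Q$ meets $Z_1$. Since $F=\beta_1$ when $(\sigma,\tau)=(0,1)$, the subcube fixes $\beta_1=1$. It therefore misses $Z_2$ and leaves $\beta_2$ free. Taking $\beta_2=0$ shows that $\sigma\in\{0,1\}$ throughout $Q$. Applying (6) to the first tournament gives (7).

Suppose $Q$ meets $Z_2$. Since $F=\beta_2$ when $(\sigma,\tau)=(1,0)$, the subcube fixes $\beta_2=1$, misses $Z_1$, and leaves $\beta_1$ free. Also, $F=1$ always implies $\tau\in\{0,1\}$. Applying (6) to the second tournament gives (7).

If $F=\sum_Q\lambda_Q\mathbf 1_Q$ with all $\lambda_Q>0$, then $F=1$ on each $Q$. Multiplying (7) by $\lambda_Q$ and summing gives $12+12\le16$, a contradiction. □

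By Farkas' lemma, there is a function $\omega:\{0,1\}^L\to\mathbb R$ such that
$$\sum_\zeta\omega(\zeta)F(\zeta)=-1,\qquad \sum_{\zeta\in Q}\omega(\zeta)\ge0\ \text{ for every admissible }Q. \tag{8}$$
Fix this function and put $\varepsilon=1/(2\|\omega\|_1)$. Then $0<\varepsilon\le1/2$.

### 3.2 Blocks of Components

Put $\gamma=1/600$, and fix a power of two $b\ge4$ with $(b+1)^{2k/b}\le2^{\gamma/36}$. A partition *cuts* an edge if the ends of the edge lie on different sides.

**Lemma 4.** For infinitely many $N$ there is a bipartite graph $\Gamma$ with $N$ vertices and maximum degree three, with the following structure. Its edges have three colors, with $3N/8$ edges of each color. Its vertices are partitioned into *groups* of size $b$. Moreover:

(i) Every bipartition with at least $N/4$ vertices on each side cuts at least $\gamma N$ edges of some one color.

(ii) For each color, the vertices can be partitioned into pieces of size at most $7b$, each a union of groups, so that every edge of the other two colors lies within a piece.

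*Proof.* Marcus, Spielman and Srivastava [14] prove that there is an infinite sequence of 3-regular bipartite graphs, starting from $K_{3,3}$, in which each graph is a 2-lift of its predecessor and has second eigenvalue at most $2\sqrt2$. The edge expansion of such a graph is at least $(3-2\sqrt2)/2>1/12$ [11].

Take a member $H$ that is a $b$-fold lift of an earlier member $\bar H$. In both graphs, replace each edge by a path of three edges, colored 1, 2, 3 from left to right. This gives a bipartite graph $\Gamma$ that is a color-preserving $b$-fold lift of a graph $\bar\Gamma$. The groups are the fibers of this lift. Deleting one color from $\bar\Gamma$ leaves connected parts with at most seven vertices, and their preimages are the pieces in (ii).

For (i), suppose $m$ edges are cut. The vertices of $\Gamma$ are partitioned into stars, each consisting of a vertex of $H$ and its three neighbors. At most $m$ vertices are separated from the center of their star. Each side therefore contains at least $(N/4-m)/4$ vertices of $H$. Every cut edge of $H$ accounts for a distinct cut edge of $\Gamma$, so $m\ge(N/4-m)/48$. Hence $m\ge N/196>3\gamma N$. □

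A *block* is a copy of $\Gamma$ whose vertices are components. For a set $D$ of edges in a union of blocks, write
$$q_D(a)=\sum_{\{c,d\}\in D}a_ca_d\pmod 2.$$
A group is *deficient*, *balanced*, or *in surplus* according as fewer than, exactly, or more than $b/2$ of its components work.

By Lemma 4(ii), we can read a block one piece at a time, using constant memory. In doing so we can compute $q_D$ for any two color classes chosen in advance, and learn whether any group is deficient or in surplus. We call this a *scan*. It tests each component once and uses $O(N)$ diagram vertices.

For any Boolean function $g$ on a union of blocks, define
$$g^\sharp(a)=\begin{cases}0&\text{if some group is deficient,}\\ g(a)&\text{if every group is balanced,}\\ 1&\text{otherwise.}\end{cases}$$
This function is nondecreasing. Indeed, if $g^\sharp(a)=1$, then every strictly larger state has a group in surplus and no deficient group.

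It also depends on every component $c$. To see this, take a state with no deficient group, in which $c$ works in a balanced group and another group is in surplus. Failing $c$ changes the value from 1 to 0, whatever $g$ is.

Let $M$ be the set of states in which every group is balanced. Write $\mathbb E_M$ and $P_M$ for expectation and probability under the uniform distribution on $M$, and put $\eta=2^{-\gamma N/36}$. A function *factors* across a partition $(I,J)$ if it has the form $g'(a_I)g''(a_J)$.

**Lemma 5.** Consider a union of at most $k$ blocks. If $g$ factors across a partition that cuts at least $\gamma N$ edges of $D$, then
$$\big|\mathbb E_M[g\,(-1)^{q_D}]\big|\le\eta\|g\|_\infty.$$

*Proof.* Let $m\le kN$ be the number of components. Let $r$ be the rank over $\mathbb F_2$ of the $I\times J$ adjacency matrix of $D$. A row basis has at most $3r$ ones, and these meet every nonzero column. Each column has at most three ones. Hence $9r\ge\gamma N$.

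Up to permutations and signs of rows and columns, the matrix $\big((-1)^{q_D(a_I,a_J)}\big)$ is the tensor product of a Hadamard matrix of order $2^r$ with an all-ones matrix. Its spectral norm is $2^{(m-r)/2}$. Consequently, the sum of $g(-1)^{q_D}$ over any product set has absolute value at most $2^{m-r/2}\|g\|_\infty$.

Specifying how many components of each group work within $I$ partitions $M$ into at most $(b+1)^{m/b}$ product sets. Also $|M|\ge2^m(b+1)^{-m/b}$. The expectation is therefore at most
$$(b+1)^{2kN/b}\,2^{-\gamma N/18}\|g\|_\infty\le\eta\|g\|_\infty$$
in absolute value. □

Since $\Gamma$ is bipartite, one partition cuts every edge. Taking $g=1$ gives
$$\big|\mathbb E_M[(-1)^{q_D}]\big|\le\eta\quad\text{whenever }D\text{ contains a color class of some block.} \tag{9}$$

### 3.3 The System and Its Diagram

Create one block for each conflict, and divide its edges among the bits of that conflict. For a triple, give one color to each bit. For a pair, give one color to the first bit and two colors to the second.

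Let $D_j$ be the set of all edges given to bit $j$, and put
$$\xi(a)=\big(q_{D_1}(a),\ldots,q_{D_L}(a)\big).$$
The sets $D_j$ are disjoint, and each contains a color class. Fourier inversion and (9) therefore give
$$\big|2^LP_M[\xi=\zeta]-1\big|\le2^L\eta,\qquad\forall\zeta\in\{0,1\}^L. \tag{10}$$

Let $C_1$ be the block of the conflict $\{\beta_1,\beta_2\}$, and let $C_2$ be the union of the other blocks. Under $\xi$, the control bits are functions of $a^1$, and the tournament bits are functions of $a^2$. Define
$$g_i=\beta_i^\sharp\ \text{ on }C_1,\qquad G_{ij}=(F_{ij}\circ\xi)^\sharp\ \text{ on }C_2,\qquad \phi_0(a)=G_{g_1(a^1),\,g_2(a^1)}(a^2).$$
In particular, $\phi_0=F\circ\xi$ on $M$.

**Lemma 6.** For large $N$, the system $\phi_0$ is coherent. It has a faithful diagram with $O(N)$ vertices in which no path tests a component more than twice.

*Proof.* The functions $G_{ij}$ satisfy (3). On balanced states this follows from (5), and on all other states the four functions agree. Hence $\phi_0$ is nondecreasing.

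Every component of $C_2$ is relevant, by the state described after the definition of $g^\sharp$. For a component of $C_1$, the corresponding state changes $(g_1,g_2)$ from $(1,1)$ to $(0,0)$. This changes $\phi_0$ when $a^2$ is balanced with $(\sigma,\tau)=(0,1)$, and such an $a^2$ exists by (10).

By Lemma 2, it remains to give BDDs of size $O(N)$ for the six functions. Each $g_i$ needs one scan. For $G_{ij}$, carry out the two tests of Section 3.1, obtaining the bits requested at each step by scanning the blocks of all conflicts that contain them.

Each block is scanned at most once, and no scan needs all three colors. Indeed, the blocks of triples are used only in the first step of a test, which requests two of the three pointers. All games read in a test share a player, so at most one bit of each conflicting pair is requested.

Finally, scan the unused blocks to check their groups. The procedure tests each component once and has constantly many states at each of its $O(N)$ steps. □

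### 3.4 A Lower Bound for Decomposable Circuits

The next lemma adapts the standard decomposition of a circuit into balanced products [3, 19], so that it balances all blocks at once.

**Lemma 7.** Suppose a decomposable circuit of size $S$ computes $g$ on the $k$ blocks. On binary inputs, $g$ is a sum of $O((NS)^k)$ nonnegative functions with the following property. For each summand and each block, the summand factors across some partition that has at least $N/3$ components of that block on each side.

*Proof.* By multiplying by factors $\pi_c+(1-\pi_c)$, we may assume that the two children of each sum gate have equal scopes and that the output has full scope. The size becomes $O(NS)$.

A *parse tree* is obtained by descending from the output, keeping one child of each sum gate and both children of each product gate. Its value is the product of its leaves, and $g$ is the sum of these values.

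Given a parse tree and a block $B$, descend from the root. At each product gate, enter the child whose scope contains more of $B$, breaking ties by a fixed rule. Let $v_B$ be the first gate whose scope contains at most $2N/3$ components of $B$. Its scope contains more than $N/3$ of them.

Group the parse trees by the tuple $(v_B)_B$. This gives $O((NS)^k)$ nonnegative summands.

Fix a tuple and a block $B$, and split each of its parse trees into the subtree at $v_B$ and the remainder. The descent for $B$ is determined by the remainder. Consider another block $B'$.

- If the scope of $v_B$ contains more than $2N/3$ components of $B'$, then the descent for $B'$ must pass through $v_B$. Thus $v_{B'}$ is determined by the subtree.
- Otherwise, that descent never goes below $v_B$. Thus $v_{B'}$ is determined by the remainder.

The subtree and the remainder can therefore be chosen independently. By decomposability, the summand factors across the scope of $v_B$ and its complement. □

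**Lemma 8.** A decomposable circuit computing a function $g$ with $|g-\phi_0|\le\varepsilon$ on all binary inputs has size $2^{\Omega(N)}$.

*Proof.* Put $W=2^L\omega$. By (8) and (10),
$$\mathbb E_M[W(\xi)g]\le\mathbb E_M[W(\xi)F(\xi)]+\varepsilon\,\mathbb E_M|W(\xi)|=-\tfrac12+O(\eta). \tag{11}$$

Let $g'$ be a summand from Lemma 7, so that $0\le g'\le g\le2$. For each block, Lemma 4(i) supplies a bit $j$ of its conflict such that $g'$ factors across a partition cutting at least $\gamma N$ edges of $D_j$. Let $K$ be the set of bits chosen in this way.

The set $K$ meets every conflict. Hence every subcube whose free bits are exactly $K$ is admissible. By (8), the function $W_K$ obtained by averaging $W$ over the bits in $K$ is nonnegative.

The Fourier expansion of $W-W_K$ has at most $2^L$ terms, with coefficients bounded by $\|\omega\|_1$. Each of its characters involves a bit $j\in K$. After composition with $\xi$, such a character equals $(-1)^{q_D}$ for some $D\supseteq D_j$. Lemma 5 now gives
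$$\mathbb E_M[W(\xi)g']\ge\mathbb E_M[W_K(\xi)g']-2^{L+1}\|\omega\|_1\eta\ge-2^{L+1}\|\omega\|_1\eta.$$

Comparing with (11), we see that there must be $\Omega(1/\eta)$ summands. Thus $(NS)^k=\Omega(2^{\gamma N/36})$, where $S$ is the size of the circuit. □

To treat survival and failure together, we connect $\phi_0$ in series with its dual.

**Theorem 1.** There is a constant $\varepsilon>0$ such that, for infinitely many $n$, some coherent system $\phi$ with $n$ independent components has both of the following properties.

(i) It has an exact diagram with $O(n)$ vertices, in which no path tests a component more than twice.

(ii) Every decomposable circuit that is within $\varepsilon$ of $r_\phi$ throughout $[0,1]^C$ has size $2^{\Omega(n)}$, and the same holds for $1-r_\phi$. In particular, every BDD or d-DNNF for $\phi$ or $1-\phi$ has size $2^{\Omega(n)}$.

*Proof.* Let $\phi_1(a')=1-\phi_0(\mathbf 1-a')$ on a new set of components, and put $\phi(a,a')=\phi_0(a)\phi_1(a')$. This system is coherent and has $n=2kN$ components.

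In the diagram of Lemma 6, exchange high edges with low edges and $s$ with $f$. The polynomial at $u$ becomes $1-\alpha_u(\mathbf 1-\pi)$, so the new diagram is faithful to $\phi_1$.

Now redirect the edges entering $s$ in the original diagram to the root of the new one. Every polynomial of the original diagram is multiplied by $r_{\phi_1}\ge0$. The result is faithful to $\phi$, and Lemma 1 gives (i).

Setting $a'=\mathbf 1$ in $\phi$ gives $\phi_0(a)$, and setting $a=\mathbf 1$ in $1-\phi$ gives $\phi_0(\mathbf 1-a')$. Substituting constants and exchanging the inputs $\pi_c$ and $1-\pi_c$ preserve decomposability. Lemma 8 therefore gives (ii). □

## 4 A Limit on Repeated Tests

The next bound applies to all acyclic diagrams. It places no limit on the number of repeated tests and does not assume faithfulness.

**Theorem 2.** For infinitely many $N$, some coherent system $\psi$ with $N$ independent components has both of the following properties.

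(i) Its failure is a disjoint union of three events, each having a BDD with $O(N)$ vertices.

(ii) Every exact diagram for $\psi$ has $2^{\Omega(N)}$ vertices. This remains true if exactness is required only for the vectors $p=(\theta,\ldots,\theta)$, $0<\theta<1$, and all binary $x$.

*Proof.* Take one block, let $q_1,q_2,q_3$ be the forms of its three colors, and put
$$\psi=[q_1=q_2=q_3]^\sharp.$$
If the three values are not all equal, then exactly one of $(q_1,q_2)$, $(q_2,q_3)$ and $(q_3,q_1)$ equals $(1,0)$. Intersect these three events with $M$, and add the states with a deficient group to the first. Each resulting event is decided by one scan, which proves (i).

Call $T\subseteq C$ a *path set* if $\psi(\mathbf 1_T)=1$. Every path set has at least $N/2$ elements. Those with exactly $N/2$ elements correspond to the states in
$$E=\{a\in M:q_1(a)=q_2(a)=q_3(a)\}.$$
By (9), $P_M(E)\ge1/4-\eta$.

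Consider a diagram that is exact for the stated vectors $p$. The *labels* of a directed path are the components tested at the vertices that it leaves by high edges. We need two facts.

First, the set $T$ of labels of any path from $v^*$ to $s$ is a path set. Indeed, fix $x=\mathbf 1_T$ and send the fraction $\theta x_{c(u)}$ along every high edge. This flow is feasible and is positive along the path, so $R(x)>0$.

Second, if $\mathbf 1_T\in E$, then $T$ is the label set of a path from $v^*$ to $s$ with exactly $N/2$ high edges. To see this, fix $x=\mathbf 1_T$. Every feasible flow sends a fraction at most $\theta x_{c(u)}$ along the high edge of $u$. Hence
$$\theta^{N/2}=R(x)\le\sum_\rho\theta^{\,e(\rho)},$$
where $\rho$ ranges over the paths from $v^*$ to $s$ whose labels lie in $T$, and $e(\rho)$ counts the high edges of $\rho$. Letting $\theta\to0$ shows that some such path has $e(\rho)\le N/2$. By the first fact, it has exactly $N/2$ high edges, and its label set is $T$.

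For $v\in V$, let $\mathcal P_v$ consist of the label sets of paths from $v^*$ to $v$ with exactly $N/4$ high edges. Define $\mathcal S_v$ in the same way for paths from $v$ to $s$. By the second fact, the sets
$$E_v=\{\mathbf 1_{T\cup T'}:T\in\mathcal P_v,\ T'\in\mathcal S_v\}$$
cover $E$.

Suppose $E_v$ is nonempty. By the first fact, each union $T\cup T'$ is a path set. So $T$ and $T'$ are disjoint, each has $N/4$ elements, and $E_v\subseteq E$.

Let $I$ be the union of the members of $\mathcal P_v$. It is disjoint from every member of $\mathcal S_v$. Thus the indicator of $E_v$ factors across $(I,C\setminus I)$, and each side has at least $N/4$ components.

By Lemma 4(i), this partition cuts at least $\gamma N$ edges of some color $i$. For any other color $j$, we have $(-1)^{q_i+q_j}=1$ on $E_v$. Lemma 5 therefore gives $P_M(E_v)\le\eta$, and so $|V|\ge(1/4-\eta)/\eta$. □

Theorem 2 concerns Model (1) on acyclic diagrams. It is not a lower bound for arbitrary MILP formulations.

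## 5 Conclusions and Future Work

The smallest BDD of a coherent system does not govern the size of its smallest exact flow model. A second test of some components can reduce that size from exponential to linear, even when every d-DNNF for survival or failure is exponential. Conversely, a linear-size d-DNNF for failure does not guarantee a subexponential exact diagram.

Both results are a symptotic. The constants are very large, and we make no claim about the strength of the continuous relaxation. It would be useful to identify smaller systems, arising in applications, on which Lemma 2 gives a substantial saving.

Two structural questions also remain. The first is whether a third test per component can give a further exponential saving. The second is whether Theor theorem 2 extends to graphs with cycles, on which Constraints (1d) can bind even for installed components.
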